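\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\AAA}{\mathsf{A}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dbar}{\overline{D}}

\title{Weighted Group Lasso recovers a number of EEG dipoles proportional to the number of electrodes}
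\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the weighted Group Lasso that Elvetun, Nielsen and Sudheer proposed for static electroencephalography (EEG). Their theorem for several sources requires disjoint group images. We prove its regularized version, which they left open, but also show that no two dipoles meet this requirement on a fine source grid. Our main result replaces it by a geometric condition. In a layered three-dimensional head of general shape with $m$ point electrodes, weighting by the truncated pseudoinverse of rank $k\le m$ gives exact and stable recovery of all dipole configurations with depths $d_j\ge\Lambda k^{-1/2}$ and mutual distances at least $\Lambda\sqrt{d_id_j}$. The constant $\Lambda$ does not depend on the number of dipoles. Such configurations can contain order $k$ dipoles. Both this number and the separation law are optimal up to constants. In contrast, the identity weighting, and every other well-conditioned weighting, can recover arbitrary moments at only a bounded number of interior positions, however many electrodes are used.
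\end{abstract}

\section{Introduction}

A static EEG recording consists of $m$ scalp voltages, from which one wants to find the current dipoles that produced them. If $\Omega$ is the head, $\sigma$ its conductivity and $\mu$ the primary current, then the potential $\phi$ solves
\begin{equation}\label{eq:pde}
\nabla\cdot(\sigma\nabla\phi)=-\nabla\cdot\mu\quad\text{in }\Omega,\qquad (\sigma\nabla\phi)\cdot n=0\quad\text{on }\partial\Omega .
\end{equation}
A dipole with position $r$ and moment $q\in\RR^3$ is the current $\mu=q\delta_r$. Restricting the positions to a grid in a source region $D$ gives an underdetermined system $\AAA\xx=\bb$. Each grid point $r_g$ carries a group $\xx_g\in\RR^3$ of unknowns.

To counter depth and angle bias, Elvetun, Nielsen and Sudheer \cite{ENS} choose a matrix $\BB$, put $\CC=\BB\AAA$ and penalize $\sum_g\|\CC_g\xx_g\|$. They prove that a single group is recovered. They also prove, without regularization, that several groups are recovered if their images under $\CC^T\CC$ are disjoint \cite[Theorem 3.4]{ENS}. They leave two questions open: whether the latter theorem has a regularized version, and why the truncated pseudoinverse $\BB=\AAA_k^\dagger$ performs better than $\BB=\II$.

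The first question has a short answer (Theorem \ref{thm:disjoint}). However, disjointness cannot hold for the lead field of \eqref{eq:pde} on a fine grid, whatever $\BB$ is (Proposition \ref{prop:never}). The main purpose of this paper is therefore to prove a theorem for several sources that does apply to \eqref{eq:pde}. Let $d_j$ be the distance from $r_j$ to $\partial D$. For all sufficiently fine grids we show the following.
\begin{itemize}
\item With $\BB=\AAA_k^\dagger$ and any $k\le m$, the conditions
\[
d_j\ge\Lambda k^{-1/2},\qquad |r_i-r_j|\ge\Lambda\sqrt{d_id_j}\quad(i\ne j)
\]
guarantee exact recovery of arbitrary moments (Theorem \ref{thm:pursuit}) and an error bound that is linear in the noise (Theorem \ref{thm:lasso}). The constant $\Lambda$ depends only on the head model. For large $k$, these conditions admit $ck$ dipoles.
\item The number of dipoles and the separation are optimal up to constants (Theorem \ref{thm:sharp}).
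\item With $\BB=\II$, the number of interior positions at which arbitrary moments can be recovered simultaneously is bounded independently of $m$ (Theorem \ref{thm:identity}).
\end{itemize}
For several sources, the choice of $\BB$ thus makes the difference between order one and order $m$ dipoles.

\section{Theoretical background}

\subsection{The Group Lasso formulation}

The Group Lasso is due to Yuan and Lin \cite{YL}, and the standardized penalty to Simon and Tibshirani \cite{ST}. Recovery of several groups is known under block restricted isometry \cite{EM} and under small subspace coherence \cite{EV}. These hypotheses fail on fine grids, where neighboring groups have almost the same range.

Highly coherent problems are usually treated with dual certificates that interpolate values and derivatives at separated points, as in the work of Cand\`es and Fernandez-Granda \cite{CF}. Poon, Keriven and Peyr\'e \cite{PKP} extended this method to normalized kernels and measured separation in the metric that the kernel induces. We use the same scheme. The passage from a certificate to error bounds follows \cite{BO,ACG}. These general results take curvature and decay of the kernel as hypotheses. Here the kernel comes from a singular value decomposition and is not known explicitly, so the main work is to construct suitable localized functions.

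\subsection{Application to EEG source localization}

Grouping the three moments at each position is an established technique in EEG; see, e.g., \cite{Haufe}. Weights built from a pseudoinverse were analyzed for scalar sources in \cite{EN,ENSw}, where results for several sources rest on algebraic hypotheses such as disjoint or almost disjoint supports. Bernstein et al.\ \cite{BLPF} prove recovery under a correlation decay hypothesis and test it numerically on EEG. Baratchart, Hardin and Villalobos Guill\'en \cite{BHV} prove uniqueness for total variation regularization, and discuss its consistency, when the source region is a slender set, and so has measure zero. We know of no earlier guarantee for this estimator that covers a source volume, finitely many electrodes and a number of dipoles proportional to the number of electrodes.

Three further ideas are borrowed. Runge approximation is quantified by duality, as by R\"uland and Salo \cite{RS}. Interpolation at hyperbolically separated points by a Neumann series is classical for Bergman spaces \cite{Roch}. So is the comparison of a Bergman kernel near the boundary with that of a model domain \cite{Hor}.

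\section{Analysis}

We consider the weighted Group Lasso problem
\begin{equation}\label{eq:lasso}
\min_{\xx}\Big\{\tfrac12\|\CC\xx-\BB\bb\|^2+\alpha\cR(\xx)\Big\},\qquad \cR(\xx)=\sum_{g\in G}\|\CC_g\xx_g\|,
\end{equation}
with $\alpha>0$, and the group pursuit problem
\begin{equation}\label{eq:pursuit}
\min_{\xx}\cR(\xx)\quad\text{subject to}\quad\CC\xx=\CC\xx^*,
\end{equation}
where
\begin{itemize}
\item $\AAA$ has $m$ rows, $\CC=\BB\AAA$, and $G$ is a partition of the columns into groups;
\item $\CC_g$ and $\xx_g$ are the blocks of group $g$, and $\PP_g$ is the orthogonal projection onto the range of $\CC_g$;
\item $\AAA_k^\dagger$ is the pseudoinverse formed from the $k$ largest singular values, or from all nonzero ones if there are fewer.
\end{itemize}
A set $J\subset G$ is \emph{recoverable} if every $\xx^*$ supported on $J$ is the unique solution of \eqref{eq:pursuit}. A vector $\pp$ is a \emph{certificate} for $\xx$ if
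\[
\|\PP_g\pp\|\le1\quad\text{and}\quad(\pp,\CC_g\xx_g)=\|\CC_g\xx_g\|\qquad\text{for all }g\in G .
\]
The first-order conditions say that $\xx$ solves \eqref{eq:lasso} if and only if $(\BB\bb-\CC\xx)/\alpha$ is a certificate for $\xx$. A feasible $\xx$ solves \eqref{eq:pursuit} if and only if it has a certificate.

\subsection{Disjoint groups}

The assumption in \cite[Theorem 3.4]{ENS} is that the group images $\zeta_j=\{g:\CC_g^T\CC_j\neq0\}$, $j\in J$, are pairwise disjoint. Our first result gives the regularized version under a condition that is also necessary. It holds for arbitrary matrices.

\begin{theorem}\label{thm:disjoint}
For $J\subset G$ the following are equivalent.
\begin{enumerate}[(a)]
\item $\sum_{j\in J}\|\PP_j\vv\|\le\|\vv\|$ for all $g\in G$ and all $\vv$ in the range of $\CC_g$.
\item For every $\xx^*$ supported on $J$ and every $\alpha>0$, problem \eqref{eq:lasso} with $\bb=\AAA\xx^*$ is solved by
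\[
\xx^\alpha_g=\Big(1-\frac{\alpha}{\|\CC_g\xx_g^*\|}\Big)_+\xx_g^*\qquad(\xx^\alpha_g=0\text{ if }\CC_g\xx_g^*=0).
\]
\end{enumerate}
Disjoint group images imply (a). If the images are disjoint and the columns of any two groups are linearly independent, then $\xx^\alpha$ is the only solution.
\end{theorem}

\begin{proof}
We have $\pp:=\CC(\xx^*-\xx^\alpha)/\alpha=\sum_{j\in J}\uu_j$, where $\uu_j=\CC_j\xx_j^*/\max(\alpha,\|\CC_j\xx_j^*\|)$. Assume (a). Taking $g\in J$ shows that the ranges of the $\CC_j$, $j\in J$, are orthogonal, so $\PP_j\pp=\uu_j$. For $\vv$ in the range of any $\CC_g$,
\[
(\pp,\vv)\le\sum_{j\in J}\|\PP_j\vv\|\le\|\vv\|.
\]
Hence $\pp$ is a certificate for $\xx^\alpha$. Conversely, assume (b), take $\alpha=1/2$, and choose $\CC_j\xx_j^*=\PP_j\vv/\|\PP_j\vv\|$, or zero if $\PP_j\vv=0$. Then $\sum_j\|\PP_j\vv\|=(\pp,\vv)\le\|\vv\|$.

If the images are disjoint, at most one term in (a) is nonzero, so (a) holds. Linear independence makes the inequality strict for $g\notin J$ and $\vv\ne0$, so that $\|\PP_g\pp\|<1$. All minimizers have the same image $\CC\xx$, and hence the same certificate $\pp$. They therefore vanish outside $J$, and orthogonality determines them on $J$.
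\end{proof}

\subsection{The head model}

From now on $\AAA$ is the lead field matrix of \eqref{eq:pde}.

\begin{assumption}\label{ass:head}
\begin{enumerate}[(i)]
\item $\Omega\subset\RR^3$ is a bounded $C^2$ domain, scaled to have diameter at most one. The conductivity is symmetric, uniformly positive definite, and Lipschitz on each of the pieces into which finitely many disjoint closed $C^2$ surfaces in $\Omega$ divide $\Omega$.
\item $D$ is a $C^2$ domain with $\Dbar\subset\Omega$ and $\Omega\setminus\Dbar$ connected. The conductivity is a scalar constant near $\Dbar$, and a possibly different scalar constant near $\partial\Omega$.
\item The electrodes are points $e_1,\dots,e_m\in\partial\Omega$. There are a real-analytic chart $\chi:(-1,1)^2\to\partial\Omega$ and a constant $c_0>0$ such that $\chi(Q)$ contains at least $c_0m|Q|$ electrodes for every square $Q\subset(-1,1)^2$ with $c_0m|Q|\ge1$.
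\end{enumerate}
\end{assumption}

Thus the electrodes need to cover only one patch of the scalp evenly. The \emph{head model} is $(\Omega,\sigma,D,\chi,c_0)$. The constants $c,K>0$, which may change from line to line, and those implicit in $\lesssim$ depend only on the head model.

Let $d(y)=\operatorname{dist}(y,\partial D)$ and $d_g=d(r_g)$. We write $\cB(z,R)$ for a ball and $D_\delta$ for the open $\delta$-neighborhood of $D$. Fix $\varrho>0$ so small that
\begin{itemize}
\item $\overline{D_{5\varrho}}\subset\Omega$, $\sigma$ is constant on $D_{5\varrho}$, and $\Omega\setminus\overline{D_\varrho}$ is connected;
\item $D$ has interior and exterior tangent balls of radius $5\varrho$ at every boundary point.
\end{itemize}
Put $D'=D_{4\varrho}$.

For a vector measure $\mu$ on $\Dbar$ let $\phi_\mu$ solve \eqref{eq:pde}, normalized by $\sum_i\phi_\mu(e_i)=0$, and let $\bb(\mu)=(\phi_\mu(e_i))_{i=1}^m$. Standard estimates for the Neumann function give $|\phi_\mu|\lesssim\|\mu\|_{TV}$ outside $D_\varrho$, and
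\[
\phi_\mu(e_i)=\int\nabla v_i\cdot d\mu,\qquad v_i\text{ harmonic in }D',\qquad\sup_{D'}|v_i|\lesssim1 .
\]
For $\lambda\in\RR^m$ put $F_\lambda=\sum_i\lambda_i\nabla v_i$, and let $\cL$ be the space of these fields. Since $\AAA_gq=\bb(q\delta_{r_g})$, we have $\AAA^T\lambda=(F_\lambda(r_g))_{g\in G}$.

The grids are taken from a fixed sequence of finite subsets of $D$ whose normalized counting measures converge weakly to the normalized Lebesgue measure on $D$. A statement holds \emph{on fine grids} if it holds from some index on. This index may depend on the electrodes, but never on the sources, the data or $\alpha$. Write $(\cdot,\cdot)_D$ for the inner product of $L^2(D)^3$ and
\[
(F,F')_G=\upsilon\sum_{g\in G}F(r_g)\cdot F'(r_g),\qquad\upsilon=|D|/|G| .
\]
The space $\cL$ is finite-dimensional. Hence, for any prescribed $\eps\in(0,1/2]$, on fine grids
\begin{equation}\label{eq:quad}
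|(F,F')_G-(F,F')_D|\le\eps\|F\|_D\|F'\|_D\qquad(F,F'\in\cL).
\end{equation}
The distance from any point of $\Dbar$ to the grid also tends to zero uniformly.

\begin{proposition}\label{prop:never}
On fine grids, for every $\BB$, no two groups with $\CC_i\ne0$ and $\CC_j\ne0$ have disjoint group images.
\end{proposition}

\begin{proof}
Every vector $\CC^T\CC_iq$ consists of the grid values of a field in $\cL$. If the claim failed, infinitely many grids would admit $F,F'\in\cL$ with $\|F\|_D=\|F'\|_D=1$ and $|F||F'|=0$ at all grid points. Passing to a limit in $\cL$ gives two nonzero real-analytic fields with $|F||F'|=0$ on the connected set $D$. This is impossible.
\end{proof}

\subsection{The leading singular vectors}

Fix $1\le k\le m$ and $\BB=\AAA_k^\dagger$. Let $\mathcal U\subset\RR^m$ be the span of the retained left singular vectors, and let
\[
H=\{F_\lambda:\lambda\in\mathcal U\},
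\]
with the inner product $(\cdot,\cdot)_G$. For $y\in\Dbar$ and $q\in\RR^3$ define $E_yq\in H$ by $(E_yq,F)_G=q\cdot F(y)$ for all $F\in H$. Let $P_y$ be the orthogonal projection of $H$ onto the range of $E_y$, and note that $(P_yF)(y)=F(y)$. The matrix $\CC$ is the orthogonal projection onto $\AAA^T\mathcal U$. Therefore $\iota F=\sqrt\upsilon\,(F(r_g))_g$ is an isometry from $H$ onto the range of $\CC$, and
\begin{equation}\label{eq:dict}
\CC_gq=\sqrt\upsilon\,\iota E_{r_g}q,\qquad\PP_g\iota=\iota P_{r_g}.
\end{equation}

We first show that $H$ approximates harmonic gradients exponentially well. Two published results are needed.
\begin{enumerate}[(F1)]
\item \cite[Lemma 1]{MN} There is an absolute integer $\gamma$ with the following property. Divide a square $Q$ into $(\gamma n)^2$ equal squares, and let $Y$ contain a point of each. Then $\sup_Q|\pi|\le e^{\gamma n}\sup_Y|\pi|$ for all polynomials $\pi$ of degree less than $n$.
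\item Let $U=\Omega\setminus\overline{D_\varrho}$, and fix a nonempty open patch $\Sigma\subset\partial\Omega$ and a compact set $U_0\subset U$. There is a $\theta>0$ such that $\|\phi\|_{L^2(U_0)}\lesssim\delta^\theta$ whenever $\nabla\cdot(\sigma\nabla\phi)=0$ in $U$, $\|\phi\|_{L^2(U)}\le1$, the flux vanishes on $\Sigma$, and $\|\phi\|_{H^{1/2}(\Sigma)}\le\delta\le1$. This is \cite[Theorem 1.7]{ARRV} near $\Sigma$, followed by \cite[Theorem 1.1]{CW} along finitely many chains of small balls, each meeting at most one interface.
\end{enumerate}

\begin{lemma}\label{lem:small}
There are $c,K,\theta>0$ such that, if $\|\mu\|_{TV}\le1$, $v$ is harmonic in $D'$ with $|v|\le1$, and $0\le n\le c\sqrt m$ is an integer, then
\[
\Big|\int\nabla v\cdot d\mu\Big|\lesssim\big(e^{Kn}m^{-1/2}\|\bb(\mu)\|+e^{-n}\big)^\theta .
\]
\end{lemma}

\begin{proof}
Call the expression in parentheses $\delta$. We may assume $n\ge1$ and $\delta\le1$. By analytic regularity for the Neumann problem \cite[Section 6.7]{Mor}, $f=\phi_\mu\circ\chi$ is analytic near $0$, with Cauchy bounds independent of $\mu$. So there is a fixed square $Q$, centered at $0$, on which $f$ differs from its Taylor polynomial of degree $n-1$ by $\lesssim e^{-(\gamma+1)n}$ for all $n$.

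Each of the $(\gamma n)^2$ subsquares of $Q$ carries $\gtrsim m/n^2$ electrodes. At one of them, $|f|\lesssim n\,m^{-1/2}\|\bb(\mu)\|$. Applying (F1) to the Taylor polynomial gives $\sup_Q|f|\lesssim\delta$, with $K=\gamma+1$. Interpolation with the $C^1$ bound gives $\|f\|_{H^{1/2}(Q)}\lesssim\delta^{1/2}$. By (F2), the $L^2$ norm of $\phi_\mu$ on $D_{3\varrho}\setminus D_{2\varrho}$ is $\lesssim\delta^\theta$ for some $\theta>0$.

Choose $\varphi\in C_c^\infty(D_{3\varrho})$ equal to one on $D_{2\varrho}$. Testing \eqref{eq:pde} with $\varphi v$ gives $\int\nabla v\cdot d\mu=\int\sigma\phi_\mu\Delta(\varphi v)$. The function $\Delta(\varphi v)$ is bounded and vanishes outside $D_{3\varrho}\setminus D_{2\varrho}$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:runge}
There is an $a>0$, depending only on the head model, such that on fine grids every bounded harmonic function $v$ on $D'$ satisfies
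\[
\min_{F\in H}\ \sup_{\Dbar}|\nabla v-F|\lesssim e^{-a\sqrt k}\sup_{D'}|v| .
\]
\end{lemma}

\begin{proof}
Cover $\Dbar$ by $N_0$ balls of radius $\varrho$ with centers in $\Dbar$, and let $n=\lfloor\sqrt{k/N_0}\rfloor$. Require the Taylor expansion of $\sum_i\lambda_iv_i$ at each center to have no terms of degree less than $n$. Since this function is harmonic, these are at most $N_0n^2\le k$ linear conditions on $\lambda$. It is bounded by $K\sqrt m\|\lambda\|$ on the concentric balls of radius $4\varrho$, so the conditions imply $\sup_{\Dbar}|F_\lambda|\lesssim2^{-n}\sqrt m\|\lambda\|$. The Courant--Fischer theorem and \eqref{eq:quad} now give
\begin{equation}\label{eq:tail}
\|F_\lambda\|_D\lesssim e^{-c\sqrt k}\sqrt m\,\|\lambda\|\qquad(\lambda\perp\mathcal U).
\end{equation}
We also have $\|F_\lambda\|_{C^1(\Dbar)}\lesssim\sqrt m\|\lambda\|$ and $\sup_{\Dbar}|F|\lesssim\|F\|_D^{2/5}\|F\|_{C^1(\Dbar)}^{3/5}$. Thus \eqref{eq:tail} also holds for $\sup_{\Dbar}|F_\lambda|$, with a smaller $c$.

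Let $\mu$ annihilate $H$, with $\|\mu\|_{TV}\le1$. Then $\bb=\bb(\mu)$ is orthogonal to $\mathcal U$, and
\[
\|\bb\|^2=\int F_{\bb}\cdot d\mu\lesssim e^{-c\sqrt k}\sqrt m\,\|\bb\| .
\]
Apply Lemma \ref{lem:small} with $n$ the integer part of a small multiple of $\sqrt k$. This gives $|\int\nabla v\cdot d\mu|\lesssim e^{-a\sqrt k}\sup_{D'}|v|$. The claim follows from the Hahn--Banach theorem.
\end{proof}

\subsection{Localized fields}

Let $\Lambda>4$ be a large constant. It will be enlarged finitely many times, and the implicit constants do not depend on it until it has been fixed. Put
\[
h=\Lambda/\sqrt k,\qquad\ell(y)=\max(d(y),h),\qquad w(t)=(1+|t|)^{-4}.
\]
We assume $h\le1$, since otherwise no point has depth $h$. All statements below refer to fine grids.

Let $\cZ$ be the space of affine fields $Z(t)=Z(0)+St$ with $S$ symmetric and trace-free, equipped with its Euclidean norm. These are the gradients of the harmonic polynomials of degree at most two. Let $\mathcal H\supset H$ be the closure in $L^2(D)^3$ of the gradients of bounded harmonic functions on $D'$. For $z\in D$ define $E_z^\infty q\in\mathcal H$ by $(E_z^\infty q,F)_D=q\cdot F(z)$ for all $F\in\mathcal H$. The mean value property gives $\|E_z^\infty q\|_D\le d(z)^{-3/2}|q|$.

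\begin{lemma}\label{lem:local}
For $R\ge1$ and $\eps\in(0,1)$ there is an $M$ such that the following holds when $\Lambda$ is large enough. Both $M$ and the threshold for $\Lambda$ depend only on $R$, $\eps$ and the head model. Let $z\in\Dbar$, $\ell=\ell(z)$ and $t=(y-z)/\ell$.
\begin{enumerate}[(a)]
\item For $Z\in\cZ$ with $|Z|\le1$ there is an $F\in H$ such that $|F(y)-Z(t)|\le\eps$ for all $y\in\Dbar$ with $|t|\le R$.
\item If $d(z)\ge h$ and $|q|\le1$, there is an $F\in H$ with $\|F-\ell^3E_z^\infty q\|_D\le\eps\ell^{3/2}$.
\end{enumerate}
In both cases $|F(y)|\le Mw(t)$ on $\Dbar$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.} It suffices to find fields $F=\nabla v$ with these properties, not necessarily in $H$, such that $v$ is harmonic in $D'$ and $|v|\le e^{M/\ell}$ there. Indeed, $\sqrt k\ge\Lambda/\ell$, so Lemma \ref{lem:runge} replaces $F$ by an element of $H$ with uniform error $\lesssim e^{-(a\Lambda-M)/\ell}$. For large $\Lambda$ this is at most $\eps(\ell/2)^4\le\eps w(t)$ for all $\ell\in(0,1]$, and we only need to adjust $M$ and $\eps$.

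Suppose that $\ell\ge\ell_0$ for a fixed $\ell_0>0$. Then any bounded family of harmonic functions on $D'$ satisfies the growth and decay bounds for some $M$. For (a) take $F(y)=Z(t)$. For (b), the fields $d(z)^3E_z^\infty q$ with $d(z)\ge\ell_0$ and $|q|\le1$ form a compact subset of $\mathcal H$, so finitely many gradients approximate all of them. It remains to treat small $\ell$.

\emph{Step 2: the half-space.} Write $t=(t',t_3)$ and $\Pi=\{t_3>-1\}$. Let $\Psi$ be the space of functions
\[
\psi(t)=\operatorname{Re}\int_{\RR^2}A(\xi)\,e^{i\xi\cdot t'-|\xi|t_3}\,d\xi,\qquad A\in C_c^\infty(\RR^2\setminus\{0\}).
\]
They are harmonic in $\RR^3$, grow at most exponentially, and decay rapidly with all derivatives on $\overline\Pi$. They have two density properties.

First, the locally uniform closure of $\Psi$ contains the real and imaginary parts of $\exp(s(i\omega\cdot t'-t_3))$ for $s>0$ and $|\omega|=1$. Expanding at $s=0$ shows that it contains those of $(i\omega\cdot t'-t_3)^j$ for $j=0,1,2$. These span the harmonic polynomials of degree at most two. So every $Z\in\cZ$ is a locally uniform limit of fields in $\nabla\Psi$.

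Second, let $\mathcal H^+$ be the space of curl-free and divergence-free fields in $L^2(\Pi)^3$. Fourier transformation in $t'$ shows that each of them is the gradient of an integral of the above form, with squared norm a constant times $\int|A|^2|\xi|e^{2|\xi|}d\xi$. Hence $\nabla\Psi$ is dense in $\mathcal H^+$.

\emph{Step 3: transfer to $D$.} Let $\bar z$ be the boundary point nearest to $z$. Rotate the coordinates so that the outer normal at $\bar z$ is $\nu=(0,0,-1)$. Put $R_0=5\varrho$ and $o=\bar z+R_0\nu$. Let $I$ be the inversion in the sphere $\partial\cB(o,R_0)$, and let $\mathsf R$ reflect the third coordinate. For $\psi\in\Psi$ define
\[
\Theta(y)=\frac{\mathsf R\,(I(y)-I(z))}{\ell},\qquad v(y)=\frac{\ell R_0}{|y-o|}\,\psi(\Theta(y)).
\]
As a Kelvin transform, $v$ is harmonic away from $o$. On $D'$ we have $|y-o|\ge\varrho$, so $|\Theta|\lesssim1/\ell$ and $|v|\le e^{M/\ell}$, with $M$ depending on $\psi$.

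The inversion maps $\Dbar$ into $\overline{\cB}(o,R_0)$, and
\[
(I(z)-\bar z)\cdot\nu=\frac{R_0\,d(z)}{R_0+d(z)}\le\ell .
\]
Therefore $\Theta(\Dbar)\subset\overline\Pi$. Moreover, $|\Theta(y)|=R_0^2|t|/(|y-o||z-o|)\gtrsim|t|$ on $\Dbar$. Thus $|\nabla v(y)|\le Mw(t)$ on $\Dbar$. Finally, the derivative of $I$ at $\bar z$ is $\mathsf R$, so
\begin{equation}\label{eq:blow}
(\nabla v)(z+\ell t)\to\nabla\psi(t)\qquad\text{as }\ell\to0,
\end{equation}
locally uniformly in $t$ and uniformly in $z$. Applying the first density property to a basis of $\cZ$ proves (a).

\emph{Step 4: proof of (b).} Here $\ell=d(z)$. By linearity we may take $q$ to be a coordinate vector in the rotated frame. Let $E^+\in\mathcal H^+$ represent the functional $F\mapsto q\cdot F(0)$. Put $f_z(t)=\ell^3(E_z^\infty q)(z+\ell t)$. Extend both fields by zero to $\RR^3$. We claim that $f_z\to E^+$ in $L^2(\RR^3)^3$ along every sequence with $d(z)\to0$.

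We have $\|f_z\|_{L^2}^2=q\cdot f_z(0)\le1$. The tangent balls show that the domains $(D-z)/\ell$ converge to $\Pi$. Hence any weak limit $f$ of a subsequence vanishes outside $\Pi$ and belongs to $\mathcal H^+$. By harmonicity, the convergence is locally uniform in $\Pi$. For $v$ as in Step 3,
\[
\int f_z(t)\cdot(\nabla v)(z+\ell t)\,dt=q\cdot\nabla v(z).
\]
By \eqref{eq:blow} and dominated convergence, the restriction of $(\nabla v)(z+\ell t)$ to $(D-z)/\ell$ tends to $1_\Pi\nabla\psi$ in $L^2$. Thus $\int_\Pi f\cdot\nabla\psi=q\cdot\nabla\psi(0)$ for all $\psi\in\Psi$, and density gives $f=E^+$. Since
\[
\|f_z\|_{L^2}^2=q\cdot f_z(0)\to q\cdot E^+(0)=\|E^+\|_{L^2}^2,
\]
the convergence is strong. This proves the claim. Choosing $\nabla\psi$ close to $E^+$ and scaling back proves (b) for small $\ell$.
\end{proof}

For a harmonic gradient $F$ and $z\in D$, define the scaled jet $\cJ_zF\in\cZ$ by $\cJ_zF(t)=F(z)+d(z)\,DF(z)\,t$, where $DF$ is the Jacobian. With $t=(y-z)/d(z)$, interior estimates give
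\begin{equation}\label{eq:jet}
|\cJ_zF|+|t|^{-2}|F(y)-\cJ_zF(t)|\lesssim\sup_{\cB(z,d(z)/2)}|F|\qquad(0<|t|<1/2).
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $\Lambda$ be large, $y\in\Dbar$, $z\in D$ with $d(z)\ge h$, and $t=(y-z)/d(z)$. The following hold for $F\in H$ and $q\in\RR^3$.
\begin{enumerate}[(a)]
\item $\|E_yq\|_G\gtrsim\ell(y)^{-3/2}|q|$ and $\|P_yF\|_G\lesssim\ell(y)^{3/2}|F(y)|$.
\item If $y\in D$, then $\|E_yq\|_G\lesssim d(y)^{-3/2}|q|$ and $|F(y)|\lesssim d(y)^{-3/2}\|P_yF\|_G$.
\item There is a linear map $T_z:\cZ\to H$ with $\cJ_zT_zZ=Z$ and $|T_zZ(y)|\lesssim|Z|\,w(t)$.
\item Every unit vector $u$ in the range of $E_z$ satisfies $1-\|P_yu\|_G\gtrsim\min(1,|t|)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma \ref{lem:local}(a), centered at $y$ with $Z\equiv q/|q|$ and $\eps=1/2$, gives a field with $q\cdot F(y)\ge|q|/2$ and $\|F\|_G\lesssim\ell(y)^{3/2}$. This proves the first part of (a). The second follows because $\|P_yF\|_G=\max_{q\ne0}q\cdot F(y)/\|E_yq\|_G$. Part (b) follows from the mean value property and \eqref{eq:quad}.

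For (c), apply Lemma \ref{lem:local}(a) to an orthonormal basis of $\cZ$ and extend linearly to a map $T^0$. By \eqref{eq:jet}, $\cJ_zT^0$ differs from the identity by $\lesssim\eps$. For small $\eps$ put $T=T^0(\cJ_zT^0)^{-1}$. Then $\cJ_zTZ=Z$ and $|TZ(y)|\lesssim M|Z|w(t)$. The error $TZ(y)-Z(t)$ is $\lesssim R\eps|Z|$ for $|t|\le R$ and has zero jet at $z$. Hence
\begin{equation}\label{eq:T}
|TZ(y)-Z(t)|\lesssim R\eps|Z||t|\qquad(|t|\le R).
\end{equation}
Taking $R=1$ and a fixed small $\eps$ defines $T_z$.

For (d), let $q,q'\in\RR^3$ and $N=d(z)^{3/2}\|E_zq-E_yq'\|_G$. We claim that
\begin{equation}\label{eq:N}
\min(1,|t|)\,|q|\lesssim N .
\end{equation}
Pairing $E_zq-E_yq'$ with $T_zZ$ for $Z\equiv q/|q|$ gives $|q|\lesssim N+w(t)|q'|$. By (a), (b) and $\ell(y)\le d(z)(1+|t|)$, we have $|q'|\lesssim(1+|t|)^{3/2}(N+|q|)$. Together these prove \eqref{eq:N} for $|t|\ge R$, with $R$ a fixed large constant.

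Let $0<|t|\le R$, and use the map $T$ with this $R$. Pairing with $TZ$ for $|Z|\lesssim1$ gives, by \eqref{eq:T},
\begin{equation}\label{eq:pair}
|q\cdot Z(0)-q'\cdot Z(t)|\lesssim MN+R\eps|t||q'| .
\end{equation}
For unit vectors $\omega$ and $\xi$, the matrix
\[
S=\xi\omega^T+\omega\xi^T-\tfrac12(\xi\cdot\omega)(\II+\omega\omega^T)
\]
is symmetric and trace-free, and $S\omega=\xi$. If $q'\neq0$, take $\omega=t/|t|$ and $\xi=q'/|q'|$, and let $Z$ be the linear field with matrix $S$. Once $\eps$ is fixed small enough, \eqref{eq:pair} gives $|t||q'|\lesssim N$. Constant fields $Z$ then give $|q-q'|\lesssim N$. This proves \eqref{eq:N}.

Finally, if $u=E_zq$ is a unit vector, then $|q|\gtrsim d(z)^{3/2}$ by (b). Minimizing over $q'$ in \eqref{eq:N} gives $1-\|P_yu\|_G^2\gtrsim\min(1,|t|)^2$.
\end{proof}

\subsection{Group pursuit}

The next assumption replaces disjointness. It involves only the positions of the sources.

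\begin{assumption}\label{ass:sep}
The set $J\subset G$ has $s\ge1$ elements, and
\[
d_j\ge\Lambda/\sqrt k,\qquad|r_i-r_j|\ge\Lambda\sqrt{d_id_j}\qquad(i,j\in J,\ i\ne j).
\]
\end{assumption}

For such a set $J$ we write
\[
t_j=\frac{y-r_j}{d_j},\qquad\cB_j=\cB(r_j,d_j/2),\qquad\tau(y)=\min\Big(1,\min_{j\in J}|t_j|\Big),
\]
and $f_j(y)=d_j^{-3/2}w(t_j)$.

\begin{lemma}\label{lem:overlap}
Under Assumption \ref{ass:sep}, the balls $\cB_j$ are disjoint and $\|\sum_jf_j\|_{L^2}\lesssim\sqrt s$. For each $y\in\Dbar$ there is an index $j(y)\in J$, equal to $j$ on $\cB_j$, such that
\[
\ell(y)^{3/2}\sum_{j\in J}f_j(y)\lesssim1,\qquad\ell(y)^{3/2}\sum_{j\ne j(y)}f_j(y)\lesssim\Lambda^{-1/4}.
\]
\end{lemma}

\begin{proof}
We have $(d_i+d_j)^2=(d_i-d_j)^2+4d_id_j\le2|r_i-r_j|^2$, so the balls are disjoint. Let $\varphi\ge0$ be in $L^2(\RR^3)$, with Hardy--Littlewood maximal function $\varphi^*$. Then
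\[
\int\varphi f_j\lesssim d_j^{3/2}\inf_{\cB_j}\varphi^*\lesssim\|\varphi^*\|_{L^2(\cB_j)} .
\]
Summation, the Cauchy--Schwarz inequality and the maximal theorem give the $L^2$ bound.

Fix $y$, write $\ell=\ell(y)$, and let $j(y)$ minimize $\rho_j=|y-r_j|/\sqrt{\ell d_j}$. Suppose that $\rho_i,\rho_j\le R$ for some $i\ne j$ and $R\ge1$. Since $|\ell-d_j|\le|y-r_j|$, we get $\sqrt\ell\le(R+1)\sqrt{d_j}$, and likewise for $i$. Hence
\[
|r_i-r_j|\le2R(R+1)\sqrt{d_id_j},
\]
and so $\Lambda\le4R^2$. Consequently $\rho_j\ge\sqrt\Lambda/2>1$ for $j\ne j(y)$. On $\cB_j$ we have $\rho_j<1$, so $j(y)=j$ there.

Put $L_j=d_j+|y-r_j|\ge\ell$. Then
\[
\ell^{3/2}f_j=\ell^{3/2}d_j^{5/2}L_j^{-4}\le\min(1,\rho_j^{-1/2})\,\ell^{5/4}d_j^{9/4}L_j^{-7/2}.
\]
If $L_j\le L$ and $\delta/2<d_j\le\delta\le L$, then $\cB_j$ lies in $\cB(y,2L)\cap\{d\le2\delta\}$. This set has volume $\lesssim L^2\delta$, so there are $\lesssim(L/\delta)^2$ such indices. Summing over dyadic $\delta$ gives $\sum_{L_j\le L}d_j^{9/4}\lesssim L^{9/4}$. Summing over dyadic $L\ge\ell$ then gives $\sum_j\ell^{5/4}d_j^{9/4}L_j^{-7/2}\lesssim1$. Both pointwise bounds follow.
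\end{proof}

\begin{lemma}\label{lem:interp}
Let $\Lambda$ be large and let Assumption \ref{ass:sep} hold. For any $Z_j\in\cZ$ with $|Z_j|\le1$ there is an $F\in H$ with
\[
\cJ_{r_j}F=d_j^{-3/2}Z_j\quad(j\in J),\qquad|F|\lesssim\ell^{-3/2}\text{ on }\Dbar,\qquad\|F\|_G\lesssim\sqrt s .
\]
\end{lemma}

\begin{proof}
Take $F=\sum_id_i^{-3/2}T_{r_i}Y_i$ with $Y_i\in\cZ$. On $\cB_j$, the function $\ell$ is comparable to $d_j$. By Lemma \ref{lem:overlap} and \eqref{eq:jet},
\[
|d_j^{3/2}\cJ_{r_j}F-Y_j|\lesssim\Lambda^{-1/4}\max_i|Y_i| .
\]
For large $\Lambda$, a Neumann series solves the interpolation equations with $\max_i|Y_i|\le2$. Then $|F|\lesssim\sum_if_i$, and Lemma \ref{lem:overlap} gives the bounds.
\end{proof}

\begin{proposition}\label{prop:cert}
There is a $\Lambda$, depending only on the head model, such that the following holds under Assumption \ref{ass:sep}. For any unit vectors $u_j$ in the ranges of $E_{r_j}$ there is a $p\in H$ with
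\[
P_{r_j}p=u_j\quad(j\in J),\qquad\|P_yp\|_G\le1-c\,\tau(y)^2\quad(y\in\Dbar),\qquad\|p\|_G\lesssim\sqrt s .
\]
\end{proposition}

\begin{proof}
Let $\eps>0$ be small; implicit constants do not depend on it until it is fixed below. Write $u_j=E_{r_j}q_j$. Lemma \ref{lem:kernel}(a) gives $|q_j|\lesssim d_j^{3/2}$. By Lemma \ref{lem:local}(b) there are $\tilde u_j\in H$ with
\[
|\tilde u_j|\lesssim M_\eps f_j,\qquad\|\tilde u_j-E^\infty_{r_j}q_j\|_D\lesssim\eps .
\]
In particular, $\|\tilde u_j\|_D\lesssim1$. For $F\in H$,
\[
(u_j-\tilde u_j,F)_G=(E_{r_j}^\infty q_j-\tilde u_j,F)_D+(\tilde u_j,F)_D-(\tilde u_j,F)_G .
\]
Thus \eqref{eq:quad} gives $\|u_j-\tilde u_j\|_G\lesssim\eps$.

Put $\tilde u=\sum_j\tilde u_j$ and take $\Lambda\ge(M_\eps/\eps)^4$. Lemmas \ref{lem:kernel}(a) and \ref{lem:overlap} give
\[
\|P_y(\tilde u-u_{j(y)})\|_G\lesssim\eps+M_\eps\Lambda^{-1/4}\lesssim\eps\qquad(y\in\Dbar).
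\]
By Lemma \ref{lem:kernel}(b), $|\tilde u-u_j|\lesssim\eps d_j^{-3/2}$ on $\cB_j$, and \eqref{eq:jet} gives the same bound for the jet at $r_j$. Lemma \ref{lem:interp} therefore provides $F\in H$ with $|F|\lesssim\eps\ell^{-3/2}$ such that $p=\tilde u+F$ has the same jet as $u_j$ at each $r_j$. In particular, $P_{r_j}p=u_j$.

Let $j=j(y)$. We still have $\|P_y(p-u_j)\|_G\lesssim\eps$. On $\cB_j$, \eqref{eq:jet} improves the bound $|p-u_j|\lesssim\eps d_j^{-3/2}$ to $|p-u_j|\lesssim\eps d_j^{-3/2}|t_j|^2$. Hence, for all $y\in\Dbar$,
\[
\|P_y(p-u_j)\|_G\lesssim\eps\min(1,|t_j|)^2 .
\]
Lemma \ref{lem:kernel}(d) now gives $\|P_yp\|_G\le1-(c-K\eps)\min(1,|t_j|)^2$. Fix $\eps\le c/(2K)$, and then fix $\Lambda$. The bound on $\|p\|_G$ follows from Lemmas \ref{lem:overlap} and \ref{lem:interp}.
\end{proof}

From here on $\Lambda$ is this fixed constant.

\begin{theorem}[Recovery of separated dipoles]\label{thm:pursuit}
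Let Assumption \ref{ass:head} hold, let $1\le k\le m$, and let $\BB=\AAA_k^\dagger$. On fine grids, every set $J$ that satisfies Assumption \ref{ass:sep} is recoverable. If $k\ge K$, there are such sets with $|J|\ge ck$. The constants $\Lambda$, $K$ and $c$ depend only on the head model.
\end{theorem}

\begin{proof}
Let $\xx^*$ be supported on $J$. Apply Proposition \ref{prop:cert} with $u_j$ the normalization of $E_{r_j}\xx_j^*$, choosing any unit vector in the range if $\xx_j^*=0$. Put $\pp=\iota p$. For any $\xx$ define
\[
S(\xx)=\sum_{g\in G}\tau(r_g)^2\|\CC_g\xx_g\|,\qquad\mathbf e_j(\xx)=\sum_{r_g\in\cB_j}\xx_g-\xx_j^* .
\]
By \eqref{eq:dict} we have $(\pp,\CC\xx^*)=\cR(\xx^*)$ and
\begin{equation}\label{eq:breg}
\cR(\xx)-\cR(\xx^*)-(\pp,\CC(\xx-\xx^*))\ge c\,S(\xx).
\end{equation}
If $\xx$ solves \eqref{eq:pursuit}, then $S(\xx)=0$. Each $\CC_g$ is injective by Lemma \ref{lem:kernel}(a), so $\xx$ is supported on $J$.

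To identify the moments we prove that, for every $\xx$,
\begin{equation}\label{eq:mom}
\sum_{j\in J}\|\CC_j\mathbf e_j(\xx)\|\lesssim\sqrt s\,\|\CC(\xx-\xx^*)\|+S(\xx).
\end{equation}
Take $F$ from Lemma \ref{lem:interp} with $Z_j\equiv\mathbf e_j/|\mathbf e_j|$, or $Z_j=0$ if $\mathbf e_j=0$. On $\cB_j$ we have $\tau=|t_j|$, and \eqref{eq:jet} gives $|F-d_j^{-3/2}Z_j|\lesssim\tau^2\ell^{-3/2}$. Outside the balls, $\tau\ge1/2$ and so $|F|\lesssim\tau^2\ell^{-3/2}$. Since $\sqrt\upsilon\,\ell(r_g)^{-3/2}|\xx_g|\lesssim\|\CC_g\xx_g\|$, it follows that
\[
\Big|(\iota F,\CC(\xx-\xx^*))-\sqrt\upsilon\sum_{j\in J}d_j^{-3/2}|\mathbf e_j|\Big|\lesssim S(\xx).
\]
Lemma \ref{lem:kernel}(b) and $\|\iota F\|\lesssim\sqrt s$ give \eqref{eq:mom}. For a solution of \eqref{eq:pursuit} the right-hand side of \eqref{eq:mom} vanishes, and hence $\xx=\xx^*$.

For large $k$, the surface $\{y\in D:d(y)=3h/2\}$ contains $\gtrsim(\Lambda h)^{-2}=k/\Lambda^4$ points with mutual distances at least $3\Lambda h$. Move each of them to a grid point at distance at most $h/4$. The resulting set has depths in $[h,2h]$ and mutual distances at least $2\Lambda h$, so it satisfies Assumption \ref{ass:sep}.
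\end{proof}

\subsection{Group Lasso}

The regularized version allows arbitrary data. Its first error term measures activity away from the true positions, with distance counted relative to depth. Its second term measures the error in the total moment near each true position.

\begin{theorem}\label{thm:lasso}
In the setting of Theorem \ref{thm:pursuit}, let $J$ satisfy Assumption \ref{ass:sep} and let $\xx^*$ be supported on $J$. Let $\bb\in\RR^m$ and $\eta\ge\|\BB(\bb-\AAA\xx^*)\|$. For every $\alpha>0$, every solution $\xx$ of \eqref{eq:lasso} satisfies
\[
\sum_{g\in G}\tau(r_g)^2\|\CC_g\xx_g\|+\sum_{j\in J}\Big\|\CC_j\Big(\sum_{r_g\in\cB_j}\xx_g-\xx_j^*\Big)\Big\|\le K\Big(\frac{\eta^2}{\alpha}+s\alpha\Big).
\]
In particular, for $\eta>0$ the choice $\alpha=\eta/\sqrt s$ gives the bound $2K\sqrt s\,\eta$.
\end{theorem}

\begin{proof}
Put $\vv=\CC(\xx-\xx^*)$ and $\mathbf n=\BB\bb-\CC\xx^*$. Compare the values of the functional at $\xx$ and $\xx^*$, and use \eqref{eq:breg}. This gives
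\[
\tfrac12\|\vv\|^2+c\alpha S(\xx)\le(\vv,\mathbf n-\alpha\pp)\le\beta\|\vv\|,\qquad\beta=\eta+K\alpha\sqrt s .
\]
Thus $\|\vv\|\le2\beta$ and $S(\xx)\lesssim\beta^2/\alpha$. Insert these bounds in \eqref{eq:mom} and use $2\sqrt s\,\eta\le\eta^2/\alpha+s\alpha$.
\end{proof}

The noise is measured after multiplication by $\BB$, as in the fidelity term of \eqref{eq:lasso}. The singular values of $\AAA$ decay rapidly, cf.\ \eqref{eq:tail}, so a larger $k$ requires more accurate data.

\section{The choice of weighting operator}

We first show that neither the number of dipoles nor the separation in Theorem \ref{thm:pursuit} can be improved by more than a constant factor. Throughout this section, $\Xi$ denotes a constant, depending on the electrodes but not on the grid, such that the supremum and the Lipschitz constant on $\Dbar$ of every $F\in\cL$ are at most $\Xi\|F\|_D$.

\begin{theorem}\label{thm:sharp}
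\begin{enumerate}[(a)]
\item For any $\BB$, a recoverable set satisfies $3|J|\le\min(\operatorname{rank}\BB,m)$.
\item Let $\BB=\AAA_k^\dagger$. There is a $c>0$ such that the following holds on fine grids. If $i\neq j$, $d_i,d_j\ge\Lambda/\sqrt k$ and $|r_i-r_j|<c\sqrt{d_id_j}$, then no $\xx^*$ with $\xx_i^*=-\xx_j^*\ne0$ solves \eqref{eq:pursuit}.
\end{enumerate}
\end{theorem}

\begin{proof}
If $J$ is recoverable, then $\CC$ is injective on the vectors supported on $J$. This gives (a).

For (b), assume $d_i\ge d_j$ and suppose that $\xx^*$ has a certificate. After projection we may write it as $\iota p$ with $p\in H$. Since $p(r_g)=(P_{r_g}p)(r_g)$, we have $|p(r_g)|\le2\Xi$ at all grid points. So the Lipschitz constant of $p$ is $\lesssim\Xi^2$. Lemma \ref{lem:kernel}(b) gives $|p(r_g)|\lesssim d_g^{-3/2}$. Once every point of $D$ is within $\min(h/4,\Xi^{-2})$ of the grid, it follows that $|p|\lesssim d_i^{-3/2}$ on $\cB(r_i,d_i/2)$. Put $q=\xx_i^*/|\xx_i^*|$. If $|r_i-r_j|\le d_i/4$, then Lemma \ref{lem:kernel}(a) and the interior gradient estimate give
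\[
d_i^{-3/2}\lesssim\|E_{r_i}q\|_G+\|E_{r_j}q\|_G=q\cdot(p(r_i)-p(r_j))\lesssim d_i^{-5/2}|r_i-r_j| .
\]
In either case $|r_i-r_j|\gtrsim d_i\ge\sqrt{d_id_j}$.
\end{proof}

We next consider well-conditioned weightings, such as $\BB=\II$. They force nearby dipoles in the reconstruction to have nearly the same orientation, whatever the data are.

\begin{theorem}\label{thm:identity}
Let Assumption \ref{ass:head} hold and let $\kappa\ge1$. There are constants $m_0$ and $K_\kappa$, depending only on $\kappa$ and the head model, such that the following holds for $m\ge m_0$ and $\delta\in(0,1]$ on fine grids. The required fineness may also depend on $\kappa$ and $\delta$.

Let $\BB$ be injective with condition number at most $\kappa$, and let $\xx$ be any solution of \eqref{eq:lasso} or \eqref{eq:pursuit}. If $\xx_i,\xx_j\ne0$ and $d_i,d_j\ge\delta$, then
\begin{equation}\label{eq:orient}
\Big|\frac{\xx_i}{|\xx_i|}-\frac{\xx_j}{|\xx_j|}\Big|\le K_\kappa|r_i-r_j|+\delta .
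\end{equation}
Consequently, a recoverable set contains at most $(1+2K_\kappa)^3$ groups of depth at least $\delta$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $\kappa$. Rescale so that $\|\BB\|=m^{-1/2}$, and write
\[
\omega(y,q)=\|\BB\,\bb(q\delta_y)\|=(q^TW(y)q)^{1/2}.
\]
The bounds on the functions $v_i$ give $\|W\|_{C^2(\Dbar)}\lesssim1$. Apply Lemma \ref{lem:small} with $\mu=q\delta_y$, $|q|=1$, a linear function $v$ with gradient $q$, and a fixed large $n$. This gives $\|\bb(q\delta_y)\|\gtrsim\sqrt m$ for $m\ge m_0$. Hence $W$ is uniformly positive definite, and $\omega(\cdot,q)$ is bounded in $C^2(\Dbar)$ for $|q|=1$.

Let $\pp$ be a certificate for $\xx$, and let $F=F_{\BB^T\pp}\in\cL$. Then $q\cdot F(r_g)\le\omega(r_g,q)$ for all $g$ and $q$, with equality for $q=\xx_g$. So $\|F\|_G\lesssim1$, and the Lipschitz constant of $F$ is $\lesssim\Xi$. For any prescribed $\beta>0$, on fine grids we therefore have
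\[
f_q(y):=\omega(y,q)-q\cdot F(y)+\beta|q|\ge0\qquad(y\in\Dbar,\ q\in\RR^3).
\]
For $q_i=\xx_i/|\xx_i|$ we also have $f_{q_i}(r_i)=\beta$ and $|\Delta f_{q_i}|\lesssim1$, and likewise for $j$.

For $0<R\le\varrho$, the map $y\mapsto y+(R-d(y))_+\nabla d(y)$ is Lipschitz on $D$, with a constant $K_1$ independent of $R$. Take $i\neq j$ and $R=2K_1|r_i-r_j|$. If $R>\varrho$, then \eqref{eq:orient} is trivial for large $K_\kappa$. Otherwise let $z_i,z_j$ be the images of $r_i,r_j$ under this map. Then
\[
|z_i-z_j|\le R/2,\qquad\cB(z_i,R)\subset D,\qquad R-|r_i-z_i|=\min(R,d_i).
\]

Let $\bar f\ge0$ be the harmonic function in $\cB(z_i,R)$ with the same boundary values as $f_{q_i}$. The maximum principle gives $|f_{q_i}(y)-\bar f(y)|\lesssim R^2-|y-z_i|^2$. Poisson's formula then gives
\[
\frac{R^2-|r_i-z_i|^2}{8R^2}\,\bar f(z_i)\le\bar f(r_i)\le\beta+K(R^2-|r_i-z_i|^2).
\]
Thus $\bar f(z_i)\lesssim R^2+\beta/\delta$. By Harnack's inequality, $f_{q_i}\lesssim R^2+\beta/\delta$ on $\overline{\cB}(z_i,R/2)$. The same holds for $j$, so both bounds hold at $y=z_i$. Since $f_{q_i+q_j}\ge0$,
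\[
\omega(y,q_i)+\omega(y,q_j)-\omega(y,q_i+q_j)\le f_{q_i}(y)+f_{q_j}(y)\lesssim R^2+\beta/\delta .
\]
With $a=W(y)^{1/2}q_i$ and $a'=W(y)^{1/2}q_j$, the left-hand side equals
\[
\frac{|a||a'|}{|a|+|a'|+|a+a'|}\,\Big|\frac{a}{|a|}-\frac{a'}{|a'|}\Big|^2\gtrsim|q_i-q_j|^2 .
\]
Choosing $\beta$ to be a small multiple of $\delta^3$ proves \eqref{eq:orient}.

For two groups of depth at least $\delta$ in a recoverable set, choose opposite moments. Then \eqref{eq:orient} gives $|r_i-r_j|\ge1/K_\kappa$. Since $D$ has diameter at most one, a comparison of volumes gives the last claim.
\end{proof}

Taking $k=m$ and $\delta=\Lambda/\sqrt m$ compares the two weightings on the same head, electrodes, grid and range of depths. For large $m$, the pseudoinverse has recoverable sets of size at least $cm$. Those of the identity have bounded size.

\section{Conclusion}

The recovery theorem of \cite{ENS} for disjoint groups extends to the regularized problem, but its hypothesis cannot hold for two EEG sources on a fine grid. For the truncated pseudoinverse it can be replaced by separation relative to depth. The method then recovers order $k$ dipoles exactly and stably, which is the best possible order for a weighting of rank $k$. No well-conditioned weighting has this property. This is consistent with the experiments on several sources in \cite{ENS}.

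The results have limits. The constant $\Lambda$ is obtained partly by compactness, so they give no numerical guarantee for a particular value such as $k=150$. The grid must fill a volume and be fine enough for the given electrodes. Dipoles at depth less than $\Lambda/\sqrt k$ are allowed as competitors in the minimization, but we do not prove that they can be recovered.

\end{document}
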